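# Global Accuracy and Its Computational Limit in Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for semi-implicit variational inference (SIVI) are shown, at best, to reach a stationary point of a non-convex objective. We prove that stationarity already controls the distance to the posterior. Let the posterior on $\mathbb R^d$ be $\beta$-smooth and satisfy a log-Sobolev inequality with constant $\beta/\kappa$. Let $\sigma^2$ be the variance of the Gaussian conditional, and put $h=\beta\sigma^2$. Every point that is stationary in the mixing distribution and in $\sigma$ has KL error $O(\kappa\,dh^2\log(e/h))$. This remains true when the nested expectation is replaced by a finite inner sample, or by a Markov chain with no mixing assumption. For mixtures of such posteriors, the only further error lies in the weights of the modes. A slightly noisy gradient flow reaches this accuracy exponentially fast, at a dimension-free rate. Finally, we show that the accuracy is essentially the computational limit. Even for log-concave posteriors of condition number $2$, it is NP-hard to distinguish an optimal error of at most $dh^3$ from one of at least $c\,dh^2/\log^2(1/h)$.

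## 1 Introduction

Variational inference approximates a posterior by maximising an evidence lower bound (ELBO) over a family of distributions. Gaussian families admit global guarantees for log-concave posteriors [9], but cannot express skewness or several modes. Semi-implicit families [2] remove this restriction by letting a generator choose the mean of a Gaussian at random. The price is an ELBO with an expectation inside a logarithm.

Much work has gone into this nesting. Yin and Zhou [2] use a finite inner sample. Titsias and Ruiz [3] run a Markov chain on the reverse conditional, which [4] replaces by importance sampling. Moens et al. [1] treat the ELBO as a compositional problem and prove convergence to a stationary point with vanishing gradient bias. Other methods use kernel objectives [5], learned scores [6] or particles [7].

These analyses leave open whether the result of training is close to the posterior. The optimisation guarantees in [1, 5] bound a gradient norm. For Gaussian mixtures of fixed variance, Huix et al. [8] prove a descent lemma and separately bound the error of the global optimum. The theory of mean-field Langevin dynamics [10] gives global convergence under a uniform log-Sobolev assumption along the trajectory. The usual way of verifying that assumption gives a rate exponentially small in the inverse noise level. To our knowledge, no earlier result bounds the error of all stationary points, or determines how small an error efficient solvers can guarantee.

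We answer both questions, and the answers agree up to logarithms and the condition number.

- Every stationary point has error $\tilde O(\kappa dh^2)$, even for solvers with a biased inner loop (Theorem 1).
- Noisy gradient flow reaches that error from any initialisation (Theorem 2).
- Unless NP = RP, no polynomial-time solver can guarantee substantially less, even when the family contains a far better approximation (Theorem 3).

The proofs build on several known ideas. Our first step bounds a relative Fisher information, in the manner of analyses of Langevin algorithms [11, 12]. By itself it gives only the first-order rate $\kappa dh$. To gain the second factor of $h$, we run the heat flow on both distributions, as in [13], and show that stationarity forces the error to vanish quickly along it. The principle that small Fisher information gives accuracy within each mode appears in [12, 14]. The lower bound draws on Gaussian smoothing of lattices [15, 16], the hardness of matching marginals [17], and locally simulable proofs [18].

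## 2 From stationary points to the posterior

We first fix the model, then put existing solvers in a common form, and then state the guarantees. Proofs are in the appendix.

### 2.1 Semi-implicit variational inference

Write $p(z)\propto e^{-V(z)}$ for the posterior. A semi-implicit distribution $q$ is the law of

$$z=X+\sigma u,\qquad X=\mu(\epsilon),\qquad u\sim N(0,I_d),$$

where the generator noise $\epsilon$ is independent of $u$ and $\mathbb E|X|^2<\infty$. Up to the log-evidence, the negative ELBO is $\mathcal L=\mathrm{KL}(q\|p)$.

For random vectors we write $\langle A,B\rangle=\mathbb E[A^{\mathsf T}B]$ and $\|A\|^2=\langle A,A\rangle$. Put

$$s_p=\nabla\log p(z),\qquad s_q=\nabla\log q(z),\qquad \zeta=-u/\sigma .$$

Then $s_q=\mathbb E[\zeta\mid z]$, and the relative Fisher information is $\mathrm{FI}(q\|p)=\|s_q-s_p\|^2$. A density $p$ satisfies LSI$(\alpha)$ if $\mathrm{KL}(\cdot\|p)\le \mathrm{FI}(\cdot\|p)/(2\alpha)$. This does not require log-concavity.

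### 2.2 SIVI solvers in a common form

The derivative of $\mathcal L$ along a perturbation $\dot z$ of the sample is $\langle\dot z,s_q-s_p\rangle$. The nesting enters only through $s_q$, which a solver replaces by an estimate $\hat s$.

**Definition 1.** A square-integrable random vector $\hat s$ is an *admissible inner estimator* if

$$\mathbb E[\hat s\mid z]=s_q\qquad\text{and}\qquad\|\hat s\|^2\le\langle\hat s,\zeta\rangle. \tag{1}$$

Appendix A verifies (1) in three cases:

- the exact score, which the solver of [1] aims to track;
- the $K$-sample estimator of [2], for every $K$;
- the estimator of [3], after any even number of steps of any reversible chain.

Condition (1) does not make the gradient unbiased, because $\hat s$ may remain correlated with $X$ given $z$.

Put $R=\hat s-s_p$. With $\beta$ as in Assumption 1 below, define

$$\mathcal G=\beta^{-1}\big\|\mathbb E[R\mid X]\big\|^2,\qquad \mathcal S=\sigma\langle u,R\rangle .$$

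Here $\beta\mathcal G$ is the squared norm of the solver's mean gradient with respect to a free output layer $X\mapsto X+v(X)$. The number $\mathcal S$ is its mean gradient with respect to $\log\sigma$.

**Definition 2.** The pair $(X,\sigma)$ is *$\delta$-stationary* if $\mathcal G\le\delta$ and $\mathcal S\ge-\delta$.

The second condition holds at first-order stationary points when $\sigma$ is trained, with or without a lower limit on $\sigma$. For the exact loss with $\sigma$ fixed, it holds whenever adding a little Gaussian noise to $X$ does not help, since that has the same effect as increasing $\sigma$.

For a finite mixture, the first condition concerns the ordinary gradient in the means. For a network, it is stronger than stationarity in the weights, unless the weight derivatives approximate arbitrary functions of the output.

### 2.3 Theoretical guarantees

**Assumption 1.** 1) $V$ is twice continuously differentiable and $\|\nabla^2V\|_{\rm op}\le\beta$. 2) $p=\sum_i w_ip_i$ is a finite mixture of densities satisfying LSI$(\alpha)$, where $\alpha\le\beta$. 3) $h:=\beta\sigma^2\le1$.

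We write $\kappa=\beta/\alpha$ and $\Lambda=\log(e/h)$.

**Theorem 1 (Accuracy of stationary points).** *Let Assumption 1 hold, and let $(X,\sigma)$ be $\delta$-stationary for some admissible inner estimator.*

*(a) If $p$ itself satisfies LSI$(\alpha)$, then*

$$\mathrm{KL}(q\|p)\le100\,\kappa\Lambda\,(dh^2+\delta).$$

*(b) In general, there are mixture weights $w_i'$ such that*

$$\mathrm{TV}\Big(q,\sum_iw_i'p_i\Big)^2\le100\,\kappa\Lambda\,(dh^2+\delta).$$

*(c) The inner estimator satisfies $\sigma^2\|\hat s-s_q\|^2\le\frac92(dh^2+\delta)$.*

No regularity of the generator and no bound on density ratios is needed. Part (b) does not depend on the number of modes or on their separation. In part (c), compare with $\sigma^2\|\zeta\|^2=d$: an inner chain must already be accurate for the score if its solver is stationary at a small $\sigma$.

The theorem holds for every $\delta$, so it is also a gradient-domination inequality. We use it to analyse gradient descent on the exact ELBO at fixed $\sigma$, with a little added noise:

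$$dX_t=-\mathbb E_u\Big[\nabla\log\frac{q_t}{p}(X_t+\sigma u)\Big]dt+\sqrt{2\lambda}\,dB_t,\qquad q_t=\mathrm{Law}(X_t+\sigma u). \tag{2}$$

Up to the reference measure in the regulariser, this is the particle flow of [7] with a fixed kernel. For $\lambda=0$ it is related to blob methods for diffusion [19].

**Theorem 2 (Global convergence).** *Let Assumption 1 hold, let $p$ satisfy LSI$(\alpha)$, and let $0<\lambda\le h$. Every solution of (2) whose fourth moments are bounded on finite time intervals satisfies*

$$\mathrm{KL}(q_t\|p)\le\exp\Big(-\frac{\lambda}{h}\cdot\frac{\alpha t}{200\Lambda}\Big)\mathrm{KL}(q_0\|p)+600\,\kappa\Lambda\,dh^2 .$$

With $\lambda=h$, the rate is $\alpha$ up to a constant and a logarithm. The initial generator may be constant, or may miss entire regions of the posterior.

We next ask whether a different solver could do better. Let $\mathcal L^*$ be the infimum of $\mathcal L$ over all laws of $X$ at the given $\sigma$. This is a convex problem in the law of $X$.

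**Theorem 3 (Computational limit).** *There is an absolute constant $c>0$ with the following property. Fix a rational $\xi>0$, and let $\sigma=1$ and $h=d^{-\xi}$. There is a family of posteriors with*

$$\tfrac h2 I\preceq\nabla^2V\preceq hI,$$

*and with $V$ and $\nabla V$ computable in polynomial time, on which it is NP-hard to distinguish*

$$\mathcal L^*\le dh^3\qquad\text{from}\qquad\mathcal L^*\ge\frac{c\,dh^2}{\log^2(1/h)} .$$

*Moreover, unless NP = RP, no randomised polynomial-time algorithm samples an $X$ with $\mathcal L<c\,dh^2/\log^2(1/h)$ on all instances of the first kind.*

For example, take $h=d^{-2/5}$. The family may then contain an approximation with error $d^{-1/5}$, while no efficient solver can guarantee an error below a constant times $d^{1/5}/\log^2d$. Sampling from these posteriors is easy.

The scale $dh^2$ is attainable in polynomial time under LSI$(\alpha)$ when $h\le1/(2\kappa)$. One takes an accurate Langevin sample and applies a final Langevin step of size $\sigma^2/2$. By the one-step bound of [11], this step adds at most $\frac32dh^2$ to the KL error. Thus, for well-conditioned posteriors, the best efficient guarantee is $\tilde\Theta(dh^2)$, and every stationary point meets it.

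## 3 Applications and results

**Finite Gaussian mixtures.** Let $q=\frac1N\sum_{i=1}^NN(x_i,\sigma^2I)$ with $\sigma$ fixed, as in [8]. With enough components, this finite-dimensional problem has no bad local minimum.

**Corollary 1.** *Let Assumption 1 hold, let $p$ satisfy LSI$(\alpha)$, and let $N\ge6h^{-2}(17\kappa\sqrt d/h^2)^d$. At every $(x_1,\dots,x_N)$ where $\mathcal L$ has zero gradient and positive semidefinite Hessian,*

$$\mathrm{KL}(q\|p)\le300\,\kappa\Lambda\,dh^2 .$$

**Nested Monte Carlo.** Theorem 1 does not say that every solver can become stationary at a small $\sigma$. The same argument shows what this costs when the inner samples are independent.

**Corollary 2.** *Under Assumption 1, if $(X,\sigma)$ is $0$-stationary for the $K$-sample estimator, then $K+1\ge(9h)^{-d/2}$.*

## 4 Conclusions and Future Work

At a stationary point of SIVI, the conditional variance bounds the error of the approximation, including for the biased inner estimators in common use. Noisy gradient flow reaches this accuracy globally, and guaranteeing a substantial improvement is NP-hard.

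Three questions remain. First, Theorem 2 concerns a continuous flow with exact gradients. We do not prove that training a fixed network reaches Definition 2 in polynomial time. Second, the upper and lower bounds differ by a factor of order $\log^3(1/h)$. Third, we do not know the optimal dependence on $\kappa$.

## References

[1] V. Moens, H. Ren, A. Maraval, R. Tutunov, J. Wang, H. Ammar. Efficient semi-implicit variational inference. arXiv:2101.06070.

[2] M. Yin, M. Zhou. Semi-implicit variational inference. ICML, 2018.

[3] M. Titsias, F. Ruiz. Unbiased implicit variational inference. AISTATS, 2019.

[4] T. Pielok, B. Bischl, D. Rügamer. Revisiting unbiased implicit variational inference. arXiv:2506.03839.

[5] Z. Cheng, L. Yu, T. Xie, S. Zhang, C. Zhang. Kernel semi-implicit variational inference. arXiv:2405.18997. See also arXiv:2601.12023.

[6] Z. Wang, Z. Wu, L. Yu, C. Zhang. Denoising implicit variational inference. arXiv:2610.24509.

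[7] J. N. Lim, A. Johansen. Particle semi-implicit variational inference. arXiv:2407.00649.

[8] T. Huix, A. Korba, A. Durmus, E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012.

[9] M. Lambert, S. Chewi, F. Bach, S. Bonnabel, P. Rigollet. Variational inference via Wasserstein gradient flows. arXiv:2205.15902.

[10] L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022. A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.

[11] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.

[12] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.

[13] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT, 2022.

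[14] X. Cheng, B. Wang, J. Zhang, Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. NeurIPS, 2023.

[15] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput., 2007.

[16] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC, 2021.

[17] G. Bresler, D. Gamarnik, D. Shah. Hardness of parameter estimation in graphical models. NeurIPS, 2014.

[18] J. Kilian, E. Petrank, G. Tardos. Probabilistically checkable proofs with zero knowledge. STOC, 1997.

[19] J. A. Carrillo, K. Craig, F. Patacchini. A blob method for diffusion. Calc. Var. PDE, 2019.

[20] S. Verdú. Mismatched estimation and relative entropy. IEEE Trans. Inf. Theory, 2010.

[21] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[22] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

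## A Details of the Assumptions

### A.1 Admissible estimators

If $\hat s=\mathbb E[\zeta\mid\mathcal F]$ for a σ-field $\mathcal F$ that determines $z$, then (1) holds with equality. This covers the exact score.

For the $K$-sample estimator, let $X_0=X$ and let $X_1,\dots,X_K$ be independent copies. Put

$$\hat q=\frac1{K+1}\sum_{j=0}^KN(X_j,\sigma^2I),\qquad \hat s=\nabla\log\hat q(z).$$

Then $\hat s$ is the conditional mean of $\zeta$ given $z$ and the unordered collection $\{X_j\}$, so it is admissible. By exchangeability, the surrogate loss of [2] is $\mathbb E\,\mathrm{KL}(\hat q\|p)$, and its derivative is $\langle\dot z,R\rangle$.

For the chain estimator, let $P_z$ be a Markov kernel that is reversible for $q(\epsilon\mid z)$. Regard $\zeta=(\mu(\epsilon)-z)/\sigma^2$ as a function of $(\epsilon,z)$. Start the chain at the generating $\epsilon$, run $T$ steps, and average over its randomness. This gives $\hat s=P_z^T\zeta$. Invariance gives the first part of (1). For even $T$, the operator $P_z^T$ is self-adjoint with spectrum in $[0,1]$, which gives the second part.

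### A.2 Standard facts

Let $\gamma_t$ be the density of $N(0,tI)$, and write $q^t=q*\gamma_t$. We use the following facts [20, 21].

**(F1)** If $p$ and $q$ have finite second moments and $\mathrm{KL}(q\|p)<\infty$, then
$$\mathrm{KL}(q\|p)-\mathrm{KL}(q^t\|p^t)=\tfrac12\int_0^t\mathrm{FI}(q^s\|p^s)\,ds .$$

**(F2)** An $\alpha$-strongly log-concave density satisfies LSI$(\alpha)$. If $p$ satisfies LSI$(\alpha)$, then $W_2^2(\cdot,p)\le\frac2\alpha\mathrm{KL}(\cdot\|p)$ and $\mathrm{Cov}(p)\preceq I/\alpha$. Also, $p^t$ satisfies LSI$(1/(\alpha^{-1}+t))$.

**(F3)** If $u,g$ are independent standard Gaussian vectors and $\psi(\sigma u+\sqrt tg)$ is square-integrable, then
$$\mathrm{Var}\big(\mathbb E[\psi(\sigma u+\sqrt tg)\mid u]\big)\le\frac{\sigma^2}{\sigma^2+t}\,\mathrm{Var}\,\psi(\sigma u+\sqrt tg).$$

**(F4)** A smooth density $f$ on $\mathbb R^d$ with entropy $H(f)$ satisfies Stam's inequality, $\int f|\nabla\log f|^2\ge2\pi ed\,e^{-2H(f)/d}$.

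Under Assumption 1, $V$ grows at most quadratically. Since $q$ is bounded and has a finite second moment, $\mathrm{KL}(q\|p)$ is finite.

## B Theoretical Guarantees

Throughout this section, $a=dh^2$ and $B=a+\delta$.

### B.1 Upper bound for $\|R\|$

**Lemma 1.** *For every $(X,\sigma)$ and every admissible estimator, $\|s_p\|\le\sqrt{\beta d}+\|R\|$. Moreover, $y=\sigma\|R\|$ satisfies*

$$y^2\le-\mathcal S+(\sqrt a+\sqrt{\mathcal G})\,y+\sqrt{a\mathcal G}. \tag{3}$$

*At a $\delta$-stationary point, $y^2\le\frac92B$.*

*Proof.* Since $s_p$ is a function of $z$, condition (1) and Gaussian integration by parts give

$$\langle\hat s,s_p\rangle=\langle\zeta,s_p\rangle=\mathbb E\,\Delta V(z)\le\beta d .$$

Hence $\|s_p\|^2\le\beta d+\|s_p\|\|R\|$, which gives the first claim. By the second part of (1),

$$\langle\hat s,R\rangle=\|\hat s\|^2-\langle\zeta,s_p\rangle\le\langle\zeta,R\rangle=-\mathcal S/\sigma^2 .$$

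Smoothness gives $\|s_p-\mathbb E[s_p\mid X]\|\le\|\nabla V(z)-\nabla V(X)\|\le\beta\sigma\sqrt d$. Therefore

$$-\langle s_p,R\rangle=-\langle s_p-\mathbb E[s_p\mid X],R\rangle-\langle s_p,\mathbb E[R\mid X]\rangle\le\beta\sigma\sqrt d\,\|R\|+\sqrt{\beta\mathcal G}\,\big(\sqrt{\beta d}+\|R\|\big).$$

Add the last two displays, multiply by $\sigma^2$, and use $h\le1$. This proves (3). At a $\delta$-stationary point, (3) gives $y^2\le\frac32B+\sqrt{2B}\,y$, so $y^2\le\frac92B$. ∎

### B.2 Decay of the residual under smoothing

Let $z_t=z+\sqrt t\,g$, where $g$ is a standard Gaussian vector independent of everything else. The next lemma uses stationarity a second time. It shows that $R$ has little correlation with slowly varying functions of $z$.

**Lemma 2.** *At a $\delta$-stationary point,*

$$\big\|\mathbb E[R\mid z_t]\big\|^2\le\frac{9B}{\sigma^2+t}+2\beta B .$$

*Proof.* Let $\psi$ be a vector field with $\|\psi(z_t)\|=1$, and put $\bar\psi=\mathbb E[\psi(z_t)\mid z]$. Then

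$$\langle R,\psi(z_t)\rangle=\langle R,\bar\psi-\mathbb E[\bar\psi\mid X]\rangle+\langle\mathbb E[R\mid X],\bar\psi\rangle .$$

Apply (F3) to each coordinate, conditionally on $X$. This gives $\|\bar\psi-\mathbb E[\bar\psi\mid X]\|^2\le\sigma^2/(\sigma^2+t)$. Taking the supremum over $\psi$,

$$\big\|\mathbb E[R\mid z_t]\big\|\le\frac{\sigma\|R\|}{\sqrt{\sigma^2+t}}+\sqrt{\beta\delta}.$$

Square this and apply Lemma 1. ∎

### B.3 Upper bounds along the heat flow

Put $D(t)=\mathrm{KL}(q\|p)-\mathrm{KL}(q^t\|p^t)$, $J(t)=\mathrm{FI}(q^t\|p^t)$ and $\tau=1/(2\beta)$.

**Lemma 3.** *At a $\delta$-stationary point, $D(\tau)\le17B\Lambda$ and $\frac12J(\tau)\le54\beta B\Lambda$.*

*Proof.* Let $q(\cdot\mid z_t)$ and $p(\cdot\mid z_t)$ be the conditional laws of $z$ given $z_t$ when $z\sim q$ and $z\sim p$, respectively. The chain rule for relative entropy gives

$$D(t)=\mathbb E_{z_t\sim q^t}\,\mathrm{KL}\big(q(\cdot\mid z_t)\,\|\,p(\cdot\mid z_t)\big). \tag{4}$$

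The score of a convolution is the conditional mean of the original score. Together with (1), this yields

$$\nabla\log\frac{q^t}{p^t}(z_t)=\mathbb E[R\mid z_t]+\int\nabla\log p\;d\big(q(\cdot\mid z_t)-p(\cdot\mid z_t)\big).$$

For $t\le\tau$, the law $p(\cdot\mid z_t)$ is strongly log-concave with parameter $1/t-\beta\ge1/(2t)$. Also, $\nabla\log p$ is $\beta$-Lipschitz. By (F2) and (4), the last term has mean square at most $4\beta^2tD(t)$. Lemma 2 now gives

$$\tfrac12J(t)\le\frac{9B}{\sigma^2+t}+2\beta B+4\beta^2tD(t). \tag{5}$$

By (F1), $D(t)=\frac12\int_0^tJ$. Gronwall's inequality gives

$$D(\tau)\le e^{1/2}\Big(9B\log\big(1+\tfrac1{2h}\big)+B\Big)\le17B\Lambda .$$

Substituting in (5) gives $\frac12J(\tau)\le(18+2+34\Lambda)\beta B\le54\beta B\Lambda$. ∎

### B.4 Proof of the Main Theorem

Put $E=\frac12(\alpha^{-1}+\tau)J(\tau)$. By Lemma 3,

$$D(\tau)+E\le(54\kappa+44)B\Lambda\le100\kappa B\Lambda .$$

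*(a)* By (F2), $\mathrm{KL}(q^\tau\|p^\tau)\le E$. Hence $\mathrm{KL}(q\|p)\le D(\tau)+E$.

*(b)* Put $f=q^\tau/p^\tau$ and $w_i'=w_i\int fp_i^\tau$. Consider the two laws on triples $(i,z,z')$ with densities

$$w_ip_i(z)\gamma_\tau(z'-z)f(z')\qquad\text{and}\qquad w_i'p_i(z)\gamma_\tau(z'-z).$$

Their relative entropy is $\sum_iw_i\mathrm{Ent}_{p_i^\tau}(f)$. Applying (F2) to each $p_i^\tau$ bounds it by $E$.

Let $\tilde q$ be the $z$-marginal of the first law. Data processing gives $\mathrm{KL}(\tilde q\|\sum_iw_i'p_i)\le E$. The law $\tilde q$ is obtained by drawing $z'\sim q^\tau$ and then $z\sim p(\cdot\mid z')$. So (4) gives $\mathrm{KL}(q\|\tilde q)\le D(\tau)$. Pinsker's inequality and the triangle inequality give

$$\mathrm{TV}\Big(q,\sum_iw_i'p_i\Big)^2\le D(\tau)+E .$$

*(c)* We have $\hat s-s_q=R-\mathbb E[R\mid z]$, whose norm is at most $\|R\|$. Apply Lemma 1. ∎

### B.5 Proof of Theorem 2

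Use the exact score, and write $G_t=\mathbb E[R\mid X_t]$. Itô's formula gives

$$\partial_tq_t(z)=\mathbb E\big[G_t^{\mathsf T}\nabla\gamma_{\sigma^2}(z-X_t)\big]+\lambda\Delta q_t(z).$$

On a finite time interval, Jensen's inequality and the moment assumption bound $\mathbb E|G_t|^4$. They also give $|\log(q_t/p)(z)|\le C(1+|z|^2)$. It follows that $\int|\partial_tq_t|(1+|z|^2)\,dz$ is bounded. Thus $\mathcal L_t=\mathrm{KL}(q_t\|p)$ is absolutely continuous, with derivative $\int\partial_tq_t\log(q_t/p)$. Integrating by parts and using $\lambda\le h$,

$$\frac{d\mathcal L_t}{dt}=-\|G_t\|^2-\lambda\langle s_q,R\rangle=-\beta\mathcal G+\frac{\lambda}{\sigma^2}\mathcal S\le-\frac{\beta\lambda}{h}(\mathcal G-\mathcal S). \tag{6}$$

Maximising over $y$ in (3) gives

$$\mathcal S\le\tfrac14(a+\mathcal G)+\tfrac32\sqrt{a\mathcal G}\le\tfrac12\mathcal G+\tfrac52a .$$

Hence $\mathcal G-\mathcal S\ge\frac12\mathcal G-\frac52a$. Also $-\mathcal S\le\mathcal G-\mathcal S$. So both $\mathcal G$ and $-\mathcal S$ are at most $2(\mathcal G-\mathcal S)+5a$. Theorem 1(a), with this value of $\delta$, gives

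$$\mathcal L_t\le200\kappa\Lambda(\mathcal G-\mathcal S)+600\kappa\Lambda a .$$

Insert this in (6) and integrate. ∎

### B.6 Proofs of the corollaries

*Corollary 1.* Zero gradient means $\mathcal G=0$. Write $f_i(z)=\gamma_{\sigma^2}(z-x_i)$. Let $I$ be the index of the component that generated $z$, and put $\omega=f_I(z)/\sum_jf_j(z)$. Differentiating twice,

$$0\le\sum_i\Delta_{x_i}\mathcal L=\int\Delta q\,\log\frac qp+\sum_i\int\frac{|\nabla f_i|^2}{N^2q}=\frac{\mathcal S+\mathbb E[\omega|u|^2]}{\sigma^2}.$$

So the point is $\delta$-stationary with $\delta=\mathbb E[\omega|u|^2]\le d$. It remains to improve this to $\delta\le2dh^2$.

Lemma 1 gives $\mathrm{FI}(q\|p)\le9d/\sigma^2$. Let $\bar z$ be the mean of $p$. By (F2),

$$\|X-\bar z\|\le\|z-\bar z\|\le\frac{3\sqrt d}{\alpha\sigma}+\sqrt{\frac d\alpha}\le\frac{4\sigma\kappa\sqrt d}{h}.$$

Therefore at most a fraction $h^2$ of the means lie outside the ball of radius $4\sigma\kappa\sqrt d/h^2$ around $\bar z$. These contribute at most $dh^2$ to $\delta$.

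Partition the ball into at most $(17\kappa\sqrt d/h^2)^d$ cells of diameter at most $\sigma$. Suppose $x_i$ lies in a cell containing $k$ means. On $\{I=i\}$ we have $\omega\le k^{-2}\sum_jf_i/f_j$, where $j$ ranges over that cell. With $v=(x_i-x_j)/\sigma$,

$$\mathbb E\big[|u|^2f_i/f_j\mid I=i\big]=e^{|v|^2}(d+|v|^2)\le6d .$$

Each cell thus contributes at most $6d/N$. The assumption on $N$ gives $\delta\le2dh^2$, and Theorem 1(a) applies. ∎

*Corollary 2.* With $\delta=0$, inequality (3) gives $\|R\|\le\sqr\beta\sqrt{dh}$. Lemma 1 then gives $\|\hat s\|\le\sqrt{\beta d}+2\|R\|\le3\sqrt{\beta d}$. The mixture $\hat q$ has entropy at most $\log(K+1)+\frac d2\log(2\pi e\sigma^2)$. So (F4) gives $\|\hat s\|^2\ge d\sigma^{-2}(K+1)^{-2/d}$. Compare the two bounds. ∎

## C Proof of Theorem 3

The posterior will be a wide Gaussian multiplied by small periodic ripples. Gaussian noise damps ripples by a known factor, so matching the posterior forces $X$ to have prescribed phases. We arrange that these phases encode a satisfying assignment.

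Notation in this section is local. The constants $C$ and $c$, and those in $O(\cdot)$, are absolute. We assume that $d$ is large in terms of $\xi$. We write $\mathbb T=\mathbb R/\mathbb Z$, and $|r|_{\mathbb T}$ for the distance from $r$ to $\mathbb Z$.

### C.1 A system of affine forms

We start from the bounded-occurrence PCP theorem [22]. It is NP-hard to distinguish satisfiable 3-CNF formulas, with each variable in at most five clauses, from those in which every assignment violates a fixed positive fraction of the clauses.

Replace a clause $l_1\vee l_2\vee l_3$ by the equations $w=\bar l_1\bar l_2$ and $0=w\bar l_3$ over $\mathbb F_2$, with a new variable $w$. This gives $M$ equations of the form $\ell_3=\ell_1\ell_2$, where each $\ell_i$ is a literal or a constant. It is NP-hard to distinguish satisfiable systems from those in which every assignment violates at least $\varepsilon_0M$ equations, for some absolute $\varepsilon_0>0$.

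Give each equation five new bits $e_0,\dots,e_4$. For $v\in\mathbb F_2^4$, define

$$f(v)=v_1v_2+\ell_1v_1v_3+\ell_2v_2v_4+\ell_3v_3v_4+e_0+\sum_{i=1}^4e_iv_i .$$

Its quadratic part is

$$(v_1+\ell_2v_4)(v_2+\ell_1v_3)+(\ell_3+\ell_1\ell_2)v_3v_4 .$$

This has two consequences.

- **(G1)** The function $f$ is nonzero and has degree two, so it equals $1$ at four or more points. If the equation is violated, its quadratic part has rank four, and $f$ equals $1$ at six or ten points.
- **(G2)** If the equation holds, we can choose the $e_i$ so that $f(v)=(v_1+\ell_2v_4+t)(v_2+\ell_1v_3+t')$, where $t,t'$ are independent fair bits. Then $\mathbb P(f(v)=1)=\frac14$ for every $v$.

Property (G2) says that these probabilities are known without knowing a solution.

Let $y\in\{0,1\}^n$ collect all the bits. We define $m=16M+n\le24M$ real affine forms $L_j(\theta)=A_j\theta+b_j$ on $\mathbb R^n$.

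- For each equation and each $v$, the bit $f(v)$ is affine in $y$ over $\mathbb F_2$. Choose $A_j\in\{0,1\}^n$ and $b_j\in\{0,\frac12\}$ so that $L_j(y/2)=f(v)/2$ modulo $1$. Call these rows *soft*, and set $a_j=1-\frac14(1-\cos\frac\pi{16})$.
- For each variable $i$, take $L_j(\theta)=2\theta_i$. Call these rows *hard*, and set $a_j=1$.

Every row has $|A_j|^2\le8$ and entries in $\{0,1,2\}$. Every variable occurs in at most $81$ rows.

### C.2 The posterior

Let $H=\{x\in\mathbb R^{16}:\sum_tx_t=0\}$. Put $d=n+15m$, and identify $\mathbb R^d$ isometrically with $\mathbb R^n\times H^m$. Consider the $d$-dimensional torus

$$\mathbb G=\Big\{(\theta,\phi)\in\mathbb T^n\times(\mathbb T^{16})^m:\ \sum_{t=1}^{16}\phi_{jt}=L_j(\theta)\text{ for all }j\Big\}.$$

Under its uniform law, the blocks $\phi_j$ are independent given $\theta$. Given $\theta$, the phases within a block are uniform and pairwise independent. All densities on $\mathbb G$ are relative to this law.

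Let $\rho=c_1h/\log(1/h)$, where $c_1$ is a small absolute constant. Define $\nu$ by $\rho=e^{-2\pi^2\nu}$. Define $\Theta:\mathbb R^d\to\mathbb G$ by

$$\theta=\sqrt{2\nu}\,x_0,\qquad\phi_{jt}=\tfrac1{16}L_j(\sqrt{2\nu}\,x_0)+c_jx_{jt}\pmod 1,$$

where $c_j>0$ is determined by

$$\frac{2\nu|A_j|^2}{256}+\frac{15}{16}c_j^2=\nu. \tag{7}$$

Thus $c_j^2\in[\nu,16\nu/15]$, and each $\phi_{jt}$ has squared gradient $\nu$ as a function of $x$. Put

$$C_j=\frac1{16}\sum_{t=1}^{16}\cos2\pi\phi_{jt},\qquad P=\prod_{j=1}^m(1+32\rho a_jC_j).$$

Then $P$ is a probability density on $\mathbb G$. Under $P$, the blocks are independent given $\theta$, and $\mathbb E[C_j\mid\theta]=\rho a_j$.

With $\tau=4/(3h)$ and $\eta=1-1/\tau$, the posterior is

$$p(z)\propto\gamma_\tau(z)\,P(\Theta(\sqrt\eta\,z)).$$

Each factor of $P$ depends on $O(1)$ coordinates, and each coordinate enters $O(1)$ factors. The logarithm of a factor has Hessian $O(\rho\nu)$. So $\nabla^2V$ differs from $\frac34hI$ by $O(\rho\nu)$ in operator norm. This is at most $h/4$ if $c_1$ is small, which gives the required curvature bounds. Clearly $V$ and $\nabla V$ can be evaluated in polynomial time.

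In the coordinates $(\theta,(\phi_{jt})_{t\le15})$, the linear part of $\Theta$ has an inverse of norm $O(\nu^{-1/2})$. Let $\varpi$ be the density of $\Theta(\sqrt\eta\,z)$ when $z\sim\gamma_\tau$. Its Fourier series gives

$$\sup|\varpi-1|\le\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-c|k|^2/h}=:\varepsilon_d . \tag{8}$$

Since $1/h=d^\xi$, the number $\varepsilon_d$ is smaller than any inverse power of $d$.

### C.3 Satisfiable systems

**Lemma 4.** *If the system is satisfiable, then $\mathcal L^*\le dh^3$.*

*Proof.* We first construct a distribution on the torus, then compare its smoothing with $P$, and finally lift it to $\mathbb R^d$.

*Step 1: the distribution.* Fix a solution, and choose the bits $e_i$ as in (G2), independently across equations. Let $r_j\in\{0,\frac12\}$ be the residue of $L_j(y/2)$. Let $\varsigma_j$ be independent fair signs. Define $\mu$ to be the law of the point

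$$\theta=y/2,\qquad\phi_{jt}=\varsigma_jr_j/16$$

of $\mathbb G$. By (G2), $\mathbb E\,e^{2\pi i\varsigma_jr_j/16}=a_j$ for every row.

Let $Q$ be the density of $\Theta(x+g)$, where $\Theta(x)\sim\mu$ and $g$ is an independent standard Gaussian vector. Under $Q$,

$$\theta=y/2+\sqrt{2\nu}\,g_0,\qquad\phi_{jt}=T_j/16+c_jg_{jt},\qquad T_j=\varsigma_jr_j+\sqrt{2\nu}\,A_jg_0 .$$

Put $\chi_j=e^{2\pi iT_j/16}$ and $\rho_j=e^{-2\pi^2(15/16)c_j^2}\le\rho^{15/16}$. Equation (7) gives

$$\rho_j\,\mathbb E\chi_j=\rho a_j. \tag{9}$$

*Step 2: comparison with $P$.* Call $(y,\varsigma,g_0)$ the hidden variables. Given them, the blocks are independent.

The Fourier coefficients of block $j$ are indexed by $k\in\mathbb Z^{16}/\mathbb Z(1,\dots,1)$. They have modulus $\exp(-2\pi^2c_j^2N(k))$, where

$$N(k)=\frac1{16}\sum_{s<t}(k_s-k_t)^2 .$$

For plus or minus a standard basis vector, $N(k)=15/16$. For every other nonzero class, $N(k)\ge28/16$. So the conditional density of block $j$ is, uniformly,

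$$1+2\rho_j\,\mathrm{Re}\Big[\overline{\chi_j}\sum_te^{2\pi i\phi_{jt}}\Big]+O(\rho^{7/4}). \tag{10}$$

We claim that, uniformly,

$$\mathbb E[\chi_j\mid\theta,\phi_1,\dots,\phi_{j-1}]=\mathbb E\chi_j+O(\rho^{15/16}). \tag{11}$$

Split the hidden variables into independent groups of bounded size. There is one group for each equation, containing its two fair bits and its five coordinates of $g_0$. There is one group for each remaining coordinate of $g_0$, and one for each sign. Each $\theta_i$ depends on a single group, so the groups remain independent given $\theta$.

For $0\le b\le\frac18$ and $s\in\mathbb R$, Poisson summation gives

$$\sum_{k\in\mathbb Z}\gamma_{2\nu}(s+k)e^{2\pi ib(s+k)}=\sum_{k\in\mathbb Z}\rho^{2(b-k)^2}e^{2\pi iks}=\rho^{2b^2}+O(\rho^{3/2}).$$

For $b=0$ the error is $O(\rho^2)$. Conditioning on $\theta$ therefore changes the law of the fair bits in a group by a factor $1+O(\rho^2)$. Given these bits, it changes the mean of each factor $e^{2\pi i\sqrt{2\nu}A_{jl}g_{0l}/16}$ of $\chi_j$ by $O(\rho^{3/2})$. Hence $\mathbb E[\chi_j\mid\theta]=\mathbb E\chi_j+O(\rho^{3/2})$.

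Now condition also on $\phi_1,\dots,\phi_{j-1}$ and on all groups that do not enter $T_j$. The $O(1)$ remaining groups are reweighted by $O(1)$ block densities. By (10), each of these densities is $1+O(\rho^{15/16})$. Averaging over the other groups proves (11).

By (9), (10) and (11), the density of $\phi_j$ given $(\theta,\phi_1,\dots,\phi_{j-1})$ under $Q$ is

$$1+32\rho a_jC_j+O(\rho^{7/4}).$$

The density of $\theta$ is a product of at most $n$ independent factors, each equal to $1+O(\rho^2)$. The chain rule and the inequality $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(Q\|P)=O(d\rho^{7/2}),\qquad\sup|\log(Q/P)|=O(d).$$

*Step 3: the lift.* Give $X$ the discrete law

$$\mathbb P(X=x)\propto\gamma_{\tau-1}(x)\,\mu(\{\Theta(x/\sqrt\eta)\}).$$

The identity $\gamma_{\tau-1}(x)\gamma_1(z-x)=\gamma_\tau(z)\gamma_\eta(x-\eta z)$ shows that

$$q(z)\propto\gamma_\tau(z)\,Q(\Theta(\sqrt\eta\,z)).$$

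So $\mathrm{KL}(q\|p)$ equals the relative entropy between the normalisations of $\varpi Q$ and $\varpi P$. By (8), it is $O(d\rho^{7/2}+d\varepsilon_d)$. This is at most $dh^3$ for large $d$. ∎

### C.4 Rounding an accurate approximation

Given $X$, let $\theta$ be the first component of $\Theta(\sqrt\eta\,X)$. Round each $\theta_i$ to the nearest point $y_i/2\in\{0,\frac12\}$.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$. For large $d$, if $\mathrm{KL}(q\|p)\le\varepsilon^2m\rho^2$, then the rounded assignment violates at most $C\sqrt\varepsilon\,M$ equations in expectation.*

*Proof.* Fix a set $J$ of rows. Under $P$, Hoeffding's lemma, applied conditionally on $\theta$, gives

$$\mathbb E\exp\Big(s\sum_{j\in J}(\rho a_j-C_j)\Big)\le e^{s^2m/2}.$$

By (8), the same bound holds for $\Theta(\sqrt\eta\,z)$ with $z\sim p$, up to a factor $1+O(\varepsilon_d)$. The variational formula for relative entropy then gives

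$$\sum_{j\in J}\Big(\rho a_j-\mathbb E_qC_j(\Theta(\sqrt\eta\,z))\Big)\le\sqrt{2m\big(\mathrm{KL}(q\|p)+O(\varepsilon_d)\big)}\le2\varepsilon m\rho .$$

By (7), the noise in $z=X+u$ multiplies the mean of every $C_j$ by $\rho^\eta=\rho(1+o(1))$. Hence

$$\sum_{j\in J}\Big(a_j-\mathbb E\,C_j(\Theta(\sqrt\eta\,X))\Big)\le3\varepsilon m. \tag{12}$$

Put $\psi(r)=\cos(2\pi|r|_{\mathbb T}/16)$. We claim that $C_j\le\psi(L_j(\theta))$ on $\mathbb G$. To see this, write $r=L_j(\theta)$ and set

$$w_t=\exp\Big(2\pi i\sum_{s<t}\phi_{js}\Big),\qquad 1\le t\le16 .$$

Let $U$ be the unitary map on $\mathbb C^{16}$ given by $(Uw)_t=w_{t+1}$ for $t<16$ and $(Uw)_{16}=e^{2\pi ir}w_1$. Then $C_j=\mathrm{Re}(w^*Uw)/|w|^2$. Since $U^{16}=e^{2\pi ir}I$, the eigenvalues of $U$ have real part at most $\psi(r)$. This proves the claim.

Apply (12) to the hard rows. Since $1-\psi(r)\ge c|r|_{\mathbb T}^2$, we obtain $\mathbb E\sum_i|2\theta_i|_{\mathbb T}^2\le C\varepsilon m$. By Cauchy–Schwarz,

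$$\mathbb E\sum_i|\theta_i-y_i/2|_{\mathbb T}\le C\sqrt\varepsilon\,m .$$

Next apply (12) to the soft rows. The function $\psi$ is Lipschitz, and each variable occurs in $O(1)$ rows. Therefore

$$\mathbb E\sum_{j\text{ soft}}\big(a_j-\psi(L_j(y/2))\big)\le C\sqrt\varepsilon\,m .$$

The sixteen rows of one equation contribute

$$\big(1-\cos\tfrac\pi{16}\big)\big(\#\{v:f(v)=1\}-4\big)$$

to this sum. By (G1), this contribution is nonnegative, and it is at least $2(1-\cos\frac\pi{16})$ when the equation is violated. Since $m\le24M$, the lemma follows. ∎

### C.5 Completion of the proof

Choose an absolute $\varepsilon$ so that the bound in Lemma 5 is at most $\varepsilon_0M/2$. Since $m\ge d/16$,

$$\varepsilon^2m\rho^2\ge\frac{c\,dh^2}{\log^2(1/h)} .$$

If the system is satisfiable, Lemma 4 gives $\mathcal L^*\le dh^3$. If every assignment violates at least $\varepsilon_0M$ equations, Lemma 5 gives $\mathcal L^*\ge\varepsilon^2m\rho^2$. This proves the first claim.

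For the second claim, suppose that such a sampler exists. Run it, round its output, and accept if fewer than $\varepsilon_0M$ equations are violated. By Lemma 5 and Markov's inequality, this accepts a satisfiable system with probability at least $\frac12$. It never accepts a system in which every assignment violates at least $\varepsilon_0M$ equations. Hence NP = RP. ∎
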